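# A Short Proof of Identifiability for Active Sensing of Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wai, Scaglione and Leshem stated that a sparse DeGroot network can be identified from its steady states when each ordinary agent listens to $d$ randomly chosen stubborn agents. This paper gives a short proof of their guarantee for every trust matrix among the ordinary agents and almost every choice of weights on the links to stubborn agents. The proof uses Hall's theorem, one determinant and one union bound. It covers the full sparsity range of the original statement and gives a smaller failure probability. The qualifier "almost every" is absent from that statement, and we show that the statement is false without it. We also give a short proof that the qualifier can be dropped for a smaller, still linear, level of sparsity.

**Index Terms:** DeGroot model, generic identifiability, Hall's theorem, sparse recovery, stubborn agents

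## I. Introduction

Who trusts whom in a social network is rarely observable, whereas the opinions on which people settle often are. Inferring the former from the latter is a well-studied identification problem; see [2] for a survey. In the DeGroot model [3], a consensus hides the network. Wai, Scaglione and Leshem [1] observed that *stubborn agents*, who never change their minds, prevent consensus and can serve as probes. Their main result [1, Theorem 1] asserts that a random placement of such agents makes a sparse network identifiable by $\ell_0$ minimization.

The argument in [1] is based on *expander graphs*. It derives a restricted isometry property for weighted expanders, extends it to multiplicative perturbations, and controls the degrees that remain after some measurements are erased. It then estimates the expansion of a random graph with unequal degrees, using two lemmas from [4]. A conference version appears in [5], and the later work [6] on gene networks also relies on expanders. We know of no other proof of the theorem.

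A different approach is through *generic rank*. The link between matchings and determinants is classical [7], [8], and identifiability for almost all parameters is a standard notion for dynamical networks [9]. The work closest to ours is that of Khajehnejad, Dimakis, Xu and Hassibi [4, Lemma 3.4]. They use Hall's condition and a generic perturbation to make small sets of columns of a sparse matrix independent. Their lemma does not apply directly here, because our sensing matrix is a sparse matrix multiplied by an inverse that is dense in general.

This paper carries the generic rank approach over to the setting of [1]. We combine it with the known observation that a *fixed* $k$-sparse vector is recovered once the measurements are injective on certain subspaces of dimension $k+1$, rather than $2k$; see, e.g., [10, Theorem 1]. The factor of two saved allows crude binomial estimates to finish the proof.

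One correction to [1, Theorem 1] is unavoidable. **Read as a claim about all admissible weights, that theorem is false** (Proposition 1). We prove it, with no strengthening of its numerical hypotheses, outside a null set of weights (Theorem 1). We also prove it for all admissible weights under a stronger sparsity condition (Theorem 2).

Section II recalls the model, Section III states the results, and Section IV concludes. The main proof consists of Section III-A and Appendix A. Appendices B and C prove the two complementary results.

***Notation:*** Vectors are rows, except for the all-ones column $\mathbf 1$. We write $[N]=\{1,\dots,N\}$, $\mathbf e_j$ for a coordinate vector, and $\mathbf x_J$ for the restriction of $\mathbf x$ to $J$. The binary entropy function is $H$. The symbol $C_d$ denotes a constant that depends only on $d$ and may change between occurrences.

## II. Opinion Dynamics Model

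There are $n_s$ stubborn agents and $N$ ordinary agents. Several topics are discussed, with one column of opinions per topic. The stubborn opinions $\mathbf Z$ stay fixed, and the ordinary opinions follow

$$
\mathbf Y(t+1)=\bar{\mathbf D}\,\mathbf Y(t)+\bar{\mathbf B}\,\mathbf Z .
$$

The matrices $\bar{\mathbf D}\in\mathbb R^{N\times N}$ and $\bar{\mathbf B}\in\mathbb R^{N\times n_s}$ are nonnegative and satisfy $\bar{\mathbf D}\mathbf 1+\bar{\mathbf B}\mathbf 1=\mathbf 1$. Steady states do not reveal self-trust, so the diagonal of $\bar{\mathbf D}$ is normalized to a known vector $\mathbf c$. Thus $(\bar{\mathbf B},\bar{\mathbf D})$ is the pair of *relative trust matrices*, which carries primes in [1].

Let $\Gamma(i)$ be the support of row $i$ of $\bar{\mathbf B}$, and let $\Gamma(J)=\bigcup_{j\in J}\Gamma(j)$. We work in the setting of [1].

**Assumption 1.** *Each $\Gamma(i)$ is known and nonempty. The off-diagonal part of row $i$ of $\bar{\mathbf D}$ is supported in a known set $\mathcal S_i\subseteq[N]\setminus\{i\}$ of size $n_i$.*

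**Assumption 2.** *The steady states are observed without noise, and $\mathbf Z$ has full row rank.*

Every row of $\bar{\mathbf D}$ then sums to less than one. The steady state is $\mathbf Y=\mathbf X\mathbf Z$, where

$$
\mathbf X=\mathbf M\bar{\mathbf B},\qquad \mathbf M=(\mathbf I-\bar{\mathbf D})^{-1}. \tag{1}
$$

## III. Social Network Sensing via Stubborn Agents

By Assumption 2, the equation $(\mathbf I-\mathbf D)\mathbf Y=\mathbf B\mathbf Z$ is equivalent to $(\mathbf I-\mathbf D)\mathbf X=\mathbf B$. The recovery problem [1, Eq. (17)] therefore reads

$$
\begin{aligned}
\min_{\mathbf B,\mathbf D\ge \mathbf 0}\quad&\|\mathrm{vec}(\mathbf D)\|_0\\
\text{s.t.}\quad&(\mathbf I-\mathbf D)\mathbf X=\mathbf B,\quad \mathbf B\mathbf 1+\mathbf D\mathbf 1=\mathbf 1,\quad \mathrm{diag}(\mathbf D)=\mathbf c,\\
&\mathrm{supp}(\mathbf b_i)\subseteq\Gamma(i),\quad \mathrm{supp}(\mathbf d_i)\subseteq\mathcal S_i\cup\{i\}\quad\forall i,
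\end{aligned}\tag{2}
$$

where $\mathbf b_i$ and $\mathbf d_i$ are the rows of $\mathbf B$ and $\mathbf D$. We call $(\bar{\mathbf B},\bar{\mathbf D})$ *identifiable* if it is the unique optimal solution of (2). As in [1], the rows of the true network are assumed to satisfy

$$
\|\bar{\mathbf d}_i\|_0\le k_i:=\alpha_i n_i/2\qquad\forall i. \tag{3}
$$

### A. An Identifiability Condition

Let $\mathbf w_i$ be $\bar{\mathbf d}_i$ with its diagonal entry set to zero. Define the finitely many subspaces

$$
V_{i,T}=\mathrm{span}\big(\{\mathbf w_i\}\cup\{\mathbf e_j:j\in T\}\big),\qquad T\subseteq\mathcal S_i,\quad |T|\le k_i .
$$

Each has dimension at most $k_i+1$, consists of vectors supported in $\mathcal S_i$, and does not depend on $\bar{\mathbf B}$. As in [1], we discard the measurements indexed by $\Gamma(i)$ when recovering row $i$.

**Lemma 1.** *Assume (3). If $(\bar{\mathbf B},\bar{\mathbf D})$ is not identifiable, then some $V_{i,T}$ contains a vector $\mathbf x\ne\mathbf 0$ such that $\mathbf x\mathbf X$ vanishes outside $\Gamma(i)$.*

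**Proof.** The true pair is feasible, so an optimal solution exists. Let $(\mathbf B,\mathbf D)$ be one that differs from the true pair. Since $\mathbf D$ determines $\mathbf B$, we have $\mathbf x=\bar{\mathbf d}_i-\mathbf d_i\neq\mathbf 0$ for some $i$. Problem (2) separates over rows, so $\|\mathbf d_i\|_0\le\|\bar{\mathbf d}_i\|_0\le k_i$. Hence $\mathbf x\in V_{i,T}$ with $T=\mathrm{supp}(\mathbf d_i)\setminus\{i\}$. Finally, $\mathbf x\mathbf X=\mathbf b_i-\bar{\mathbf b}_i$ is supported in $\Gamma(i)$. **Q.E.D.**

### B. Random Placement of Stubborn Agents

From now on, $\Gamma(1),\dots,\Gamma(N)$ are independent, uniformly random $d$-subsets of $[n_s]$. Put $\beta_i=n_s/n_i$ and $\beta_i'=\beta_i-d/n_i$. Let $b_{\min}$ and $b_{\max}$ be the smallest and largest nonzero entries of $\bar{\mathbf B}$. Besides (3), the hypotheses of [1, Theorem 1] are

$$
d>\max\left\{4,\;1+\frac{H(\alpha_i)+\beta_i'H(\alpha_i/\beta_i')}{\alpha_i\log(\beta_i'/\alpha_i)}\right\}\qquad\forall i, \tag{4}
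$$

which presupposes $0<\alpha_i\le 1$ and $\alpha_i<\beta_i'$, and

$$
(2d-3)\,b_{\min}-1-2b_{\max}>0. \tag{5}
$$

Its conclusion is identifiability as $N\to\infty$, with failure probability at most

$$
\max_i\Big(\frac d{\beta_i}\Big)^4\frac{d-1}{n_i^2}+\mathcal O\big(n_i^{2-(d-1)(d-3)}\big). \tag{6}
$$

In this limit $d$ is fixed, and $n_s$ and $\max_i n_i$ are of order $N$. (The proof in [1] takes $n_i=N$ and $n_s=\beta N$.) The first term of (6) is then of order $N^{-2}$.

Given the placement and $\bar{\mathbf D}$, the matrix $\bar{\mathbf B}$ ranges over a product of open simplices,

$$
\mathcal P=\{\mathbf B\ge\mathbf 0:\ \mathrm{supp}(\mathbf b_i)=\Gamma(i)\ \ \forall i,\quad \mathbf B\mathbf 1=\mathbf 1-\bar{\mathbf D}\mathbf 1\}.
$$

"Almost every" refers to Lebesgue measure on the affine hull of $\mathcal P$.

**Theorem 1.** *Assume (4). Outside a set of placements of probability at most*

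$$
C_d\,\frac{\sum_{i=1}^N n_i}{n_s^{\,d-1}}, \tag{7}
$$

*the pair $(\bar{\mathbf B},\bar{\mathbf D})$ is identifiable for every $\bar{\mathbf D}$ satisfying (3) and almost every $\bar{\mathbf B}\in\mathcal P$.*

The proof is in Appendix A. To compare (7) with (6), note that (5) implies

$$
(2d-5)\,b_{\min}>1. \tag{8}
$$

Since $d\,b_{\min}\le1$, this forces $d\ge6$. Under the hypotheses of [1], the bound (7) is therefore $\mathcal O(N^{3-d})=\mathcal O(N^{-3})$, which is below (6) for large $N$. It is also summable. By the Borel–Cantelli lemma, with probability one the placement is good for all large $N$.

**Remark 1.** Condition (5) defines a relatively open subset of $\mathcal P$, so Theorem 1 covers almost all of the weights admitted in [1]. If $\bar{\mathbf B}$ is drawn from any density on $\mathcal P$, then (7) bounds the total failure probability. The matrix $\bar{\mathbf D}$ need not be generic, and it may depend on the placement.

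**Remark 2.** Theorem 1 does not assume (5). In the absence of noise, the stubborn agents may have arbitrarily little influence.

### C. The Exceptional Weights

The null set in Theorem 1 cannot be removed.

**Proposition 1.** *For $d=24$ and every large integer $k$, there is a strongly connected $\bar{\mathbf D}$, fixed before the placement, with $N=2^{20}(k+1)$ and $n_s=4k$, for which the following holds. When all nonzero entries of $\bar{\mathbf B}$ are equal, conditions (3)–(5) are satisfied with $\alpha_i=2^{-19}$, yet the pair is identifiable with probability at most $4^{-k}$.*

The proof is in Appendix B. The gap in [1] lies between two of its propositions. The application of its Proposition 3 requires every set $J$ of at most $\alpha N$ ordinary agents to have at least $(d-2)|J|$ stubborn neighbors. The proof of its Proposition 5 bounds only the probability that some $J$ has fewer than $|J|$ neighbors. In our example $(d-2)\alpha N>n_s$, so the required expansion is impossible.

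A guarantee for all weights satisfying (5) thus needs a replacement for (4). The next theorem provides one, with no attempt to optimize the constant.

**Theorem 2.** *Assume $d\ge 6$ and $\alpha_i\le\beta_i^2/(6d^4)$ for all $i$. Outside a set of placements of probability at most $C_d\sum_i n_i^2/n_s^6$, every pair $(\bar{\mathbf B},\bar{\mathbf D})$ satisfying (3) and (5) is identifiable.*

The proof is in Appendix C. This bound is again $\mathcal O(N^{-3})$.

## IV. Conclusions

Under the entropy condition of [1], the identifiability of a social network is a question of generic rank. A matching supplies a nonzero minor, and a union bound supplies the matching. No isometry property, perturbation bound or control of degrees after erasure is needed. Exceptional weights do exist in this range, and they disappear under (5) when the network is sparser. Our results concern noiseless $\ell_0$ recovery and make no claim about noise or convex relaxations.

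## Appendix A: Proof of Theorem 1

We use two standard facts. The first is Hall's theorem [7]: a finite family of finite sets has distinct representatives if any $r$ of the sets together contain at least $r$ elements, for every $r$. The second is that a real polynomial that is not identically zero on an affine space is nonzero almost everywhere on it.

Call agent $i$ *good* if

$$
|\Gamma(J)\setminus\Gamma(i)|>|J|\qquad\text{for all }J\subseteq\mathcal S_i\text{ with }1\le|J|\le k_i+1. \tag{9}
$$

We first show that (9) suffices for recovery, and then that it is likely.

**Proposition 2.** *Fix $\bar{\mathbf D}$ and a good agent $i$. Let $V$ be a space of vectors supported in $\mathcal S_i$, with $\dim V\le k_i+1$. For almost every $\mathbf B\in\mathcal P$, there is no nonzero $\mathbf x\in V$ such that $\mathbf x\mathbf M\mathbf B$ vanishes outside $\Gamma(i)$.*

**Proof.** We exhibit a determinant that does not vanish identically on $\mathcal P$. We may assume $V\neq\{\mathbf 0\}$.

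*Choice of rows.* Suppose that $\mathbf x\in V$ and that $\mathbf y=\mathbf x\mathbf M$ vanishes on $\mathcal S_i$. Since $\mathbf y-\mathbf y\bar{\mathbf D}=\mathbf x$ vanishes outside $\mathcal S_i$, we have $y_j=(\mathbf y\bar{\mathbf D})_j$ whenever $y_j\ne0$. Thus $\|\mathbf y\|_1\le\|\mathbf y\bar{\mathbf D}\|_1$. The rows of $\bar{\mathbf D}$ sum to less than one, so $\mathbf y=\mathbf 0$ and $\mathbf x=\mathbf 0$. Hence $\mathbf x\mapsto(\mathbf x\mathbf M)_{\mathcal S_i}$ is injective on $V$. We can therefore choose $J\subseteq\mathcal S_i$ with $|J|=\dim V$ such that $\mathbf x\mapsto(\mathbf x\mathbf M)_J$ is an isomorphism from $V$ to $\mathbb R^J$.

*Choice of columns.* By (9) and Hall's theorem, there are distinct $\mu(j)\in\Gamma(j)\setminus\Gamma(i)$ for $j\in J$. Because (9) is strict, every nonempty $U\subseteq J$ has a member $j$ with a neighbor $\nu(j)\in\Gamma(j)\setminus\mu(U)$. Starting from $U=J$, remove such members one at a time. Let $\mathbf E\in\mathbb R^{N\times n_s}$ have row $\mathbf e_{\mu(j)}-\mathbf e_{\nu(j)}$ for each $j\in J$, and zero rows elsewhere. In the order of removal, the submatrix $\mathbf E_{J,\mu(J)}$ is triangular with unit diagonal.

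*The determinant.* Fix a basis of $V$, and let $p(\mathbf B)$ be the determinant of the map $\mathbf x\mapsto(\mathbf x\mathbf M\mathbf B)_{\mu(J)}$ on $V$. It is a homogeneous polynomial of degree $|J|$ in the entries of $\mathbf B$. We have $p(\mathbf E)\neq0$, because

$$
(\mathbf x\mathbf M\mathbf E)_{\mu(J)}=(\mathbf x\mathbf M)_J\,\mathbf E_{J,\mu(J)} .
$$

Take any $\mathbf B\in\mathcal P$. Row $j$ of $\mathbf E$ sums to zero and is supported in $\Gamma(j)$, so $\mathbf B+t\mathbf E\in\mathcal P$ for small $|t|$. The polynomial $t\mapsto p(\mathbf B+t\mathbf E)$ has leading coefficient $p(\mathbf E)\ne0$. Thus $p$ is not identically zero on $\mathcal P$, and so it is nonzero almost everywhere. Since $\mu(J)$ is disjoint from $\Gamma(i)$, the claim follows. **Q.E.D.**

**Proposition 3.** *Under (4), agent $i$ fails to be good with probability at most $C_d\,n_i/n_s^{d-1}$.*

**Proof.** Condition (4) gives

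$$
(d-1)\,\alpha_i\log(\beta_i/\alpha_i)>H(\alpha_i)\ge\alpha_i\log(1/\alpha_i),
$$

so $\alpha_i^{d-2}<\beta_i^{d-1}$. Put $q=e^2n_i/n_s^{d-1}$. As $d\ge5$,

$$
q\,k_i^{d-2}=\frac{e^2}{2^{d-2}}\cdot\frac{\alpha_i^{d-2}}{\beta_i^{d-1}}<\frac{e^2}{8}<1. \tag{10}
$$

Condition on $\Gamma(i)$, and let $1\le r\le k_i+1$ be an integer. Note that $r\le n_s$, since $k_i<n_s$. If an $r$-set $J$ violates (9), then $\Gamma(J)\subseteq\Gamma(i)\cup Q$ for some $r$-set $Q\subseteq[n_s]$. Using $\binom ar\le(ea/r)^r$ and $(1+d/r)^{dr}\le e^{d^2}$, the probability that such $J$ and $Q$ exist is at most

$$
\binom{n_i}{r}\binom{n_s}{r}\Big(\frac{r+d}{n_s}\Big)^{dr}\le e^{d^2}\big(q\,r^{d-2}\big)^r .
$$

Since $r^{r-1}\le e\,(r-1)^{r-1}\le e\,k_i^{r-1}$, inequality (10) gives $(q\,r^{d-2})^{r-1}\le e^{d}(e^2/8)^{r-1}$. Summing over $r$ bounds the failure probability by

$$
e^{d^2+d}\,q\sum_{r\ge1}r^{d-2}\Big(\frac{e^2}{8}\Big)^{r-1}=C_d\,\frac{n_i}{n_s^{d-1}}.
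$$

**Q.E.D.**

By Proposition 3, all agents are good outside a set of placements of probability at most (7). Fix such a placement and any $\bar{\mathbf D}$ satisfying (3). Apply Proposition 2 to each of the finitely many spaces $V_{i,T}$. For $\bar{\mathbf B}$ outside the union of the resulting null sets, Lemma 1 gives identifiability. This proves Theorem 1.

## Appendix B: Proof of Proposition 1

The idea is the counting bound familiar from coin weighing [11]: with equal weights, there are fewer possible measurements than possible supports.

Let $L=2^{20}$, $k\ge L$ and $\varepsilon=1/k$. The ordinary agents consist of $L$ *hubs* and $Lk$ *members*, and each hub has its own group of $k$ members. Each member gives weight $\varepsilon/L$ to every hub. Each hub gives weight $\varepsilon/k$ to every member of its group. This network is strongly connected, and $\|\bar{\mathbf D}\|_2=k^{-1/2}<1$. Every nonzero entry of $\bar{\mathbf B}$ equals $b=(1-\varepsilon)/24$. We take $\mathbf c=\mathbf 0$, $\mathcal S_i=[N]\setminus\{i\}$ and $\alpha_i=\alpha=2/L$.

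Condition (3) holds because each row of $\bar{\mathbf D}$ has at most $k\le\alpha(N-1)/2$ nonzero entries. Condition (5) reads $43b>1$, which is true. As $k\to\infty$ we have $\beta_i'\to2\alpha$, so the second entry of the maximum in (4) tends to

$$
1+\frac{H(\alpha)+2\alpha\log2}{\alpha\log 2}\le 3+\log_2\frac e\alpha<24 .
$$

Hence (4) holds for large $k$.

For a $k$-set $G$ of members, define its *profile* to be $b^{-1}\sum_{j\in G}\bar{\mathbf b}_j$. This is a vector of $4k$ nonnegative integers with sum $24k$. The number of possible profiles is at most

$$
\binom{28k}{4k}\le(7e)^{4k}<2^{18k}.
$$

Call $G$ *isolated* if no other $k$-set of members has the same profile. For any placement, at most $2^{18k}$ of the $\binom{Lk}{k}\ge2^{20k}$ sets are isolated. The sets $\Gamma(j)$ are i.i.d., so all $k$-sets have the same probability of being isolated. That probability is therefore at most $4^{-k}$.

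Suppose that the group $G$ of the first hub has the same profile as some $G'\ne G$. By (1), $\mathbf X=\bar{\mathbf B}+\bar{\mathbf D}\mathbf X$. All members have the same row in $\bar{\mathbf D}$, so the rows of $\mathbf X$ have equal sums over $G$ and over $G'$. Form $\mathbf D$ from $\bar{\mathbf D}$ by moving the first hub's trust from $G$ to $G'$. Then $\mathbf D\mathbf X=\bar{\mathbf D}\mathbf X$. Thus $(\bar{\mathbf B},\mathbf D)$ is a second feasible point of (2) with the same objective value as the true pair. **Q.E.D.**

## Appendix C: Proof of Theorem 2

We replace (9) by

$$
|\Gamma(J)|+|\Gamma(J)\setminus\Gamma(i)|\ge(2d-5)|J|\qquad\text{for all }J\subseteq\mathcal S_i\text{ with }|J|\le \alpha_in_i. \tag{11}
$$

The theorem follows from the next two propositions and a union bound over $i$. The first is a variant of the $\ell_1$ argument for expanders in [12], applied directly to $\mathbf X$.

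**Proposition 4.** *If (11) holds for all $i$, then every pair satisfying (3) and (5) is identifiable.*

**Proof.** By (1), $\mathbf X\ge\bar{\mathbf B}$ entrywise and $\mathbf X\mathbf 1=\mathbf 1$. Suppose that Lemma 1 supplies $i$ and $\mathbf x\ne\mathbf 0$. By (3), $\|\mathbf x\|_0\le\alpha_in_i$. For $s\in[n_s]$, let $u_s=\max\{|x_j|:s\in\Gamma(j)\}$, with $\max\emptyset=0$.

For every $s$ we have $\sum_j|x_j|X_{js}\ge b_{\min}u_s$. For $s\notin\Gamma(i)$ this lower bound doubles. Indeed, $\sum_jx_jX_{js}=0$, and no term of a vanishing sum exceeds, in absolute value, half the sum of the absolute values.

Put $J_t=\{j:|x_j|>t\}$, so that $u_s>t$ exactly when $s\in\Gamma(J_t)$. Summing over $s$ and applying (11) gives

$$
\begin{aligned}
\|\mathbf x\|_1=\sum_{s,j}|x_j|X_{js}
&\ge b_{\min}\int_0^\infty\big(|\Gamma(J_t)|+|\Gamma(J_t)\setminus\Gamma(i)|\big)\,\mathrm dt\\
&\ge(2d-5)\,b_{\min}\|\mathbf x\|_1 .
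\end{aligned}
$$

This contradicts (8). **Q.E.D.**

**Proposition 5.** *Under the hypotheses of Theorem 2, condition (11) fails for agent $i$ with probability at most $C_d\,n_i^2/n_s^6$.*

**Proof.** Fix $J\subseteq\mathcal S_i$ of size $r\ge1$. Reveal $\Gamma(i)$, and then the sets $\Gamma(j)$ for $j\in J$ one after another, each in a random order. Call one of these $dr$ draws a *repeat* if it lies in a previously revealed set. If there are $R$ repeats, then $|\Gamma(J)\setminus\Gamma(i)|=dr-R$. The previously revealed sets never contain more than $dr$ agents in total. Hence $z$ specified draws are all repeats with probability at most $(dr/n_s)^z$, and

$$
\Pr(R\ge z)\le\binom{dr}{z}\Big(\frac{dr}{n_s}\Big)^z .
$$

For $r=1$, a violation of (11) requires $R\ge6$. Singletons therefore contribute at most $C_d\,n_i/n_s^6$.

For $r\ge2$, a violation requires $R>5r/2$, and hence $R\ge2r+2$. The sets of size $r$ contribute at most

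$$
\Big(\frac{en_i}{r}\Big)^r\Big(\frac{ed^2r}{2n_s}\Big)^{2r+2}
=\Big(\frac{ed^2r}{2n_s}\Big)^2\Big(\frac{e^3d^4n_ir}{4n_s^2}\Big)^r
\le C_d\,\frac{n_i^2}{n_s^6}\,r^4\Big(\frac{e^3}{24}\Big)^{r-2}.
$$

The last step applies $n_ir/n_s^2\le\alpha_i/\beta_i^2\le1/(6d^4)$ to $r-2$ of the factors. Since $e^3<24$, the sum over $r$ is at most $C_d\,n_i^2/n_s^6$. **Q.E.D.**
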